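# When Accuracy Does Not Prevent Robustness in Perception-based Control of Stable Linear Gaussian Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a perception-based controller must give up accuracy with one sensor in order to perform well with another. We consider a known, stable, linear plant with Gaussian process noise and a quadratic cost. The sensor is an arbitrary unknown function of a linear output of the plant and of an exogenous process, such as the weather. The controller receives neither ground-truth states nor costs. We prove that one controller attains the optimal long-run average cost for every stationary sensor if and only if the parity residuals of the plant are uncorrelated, in open loop, with the optimal state-feedback input. Every right-invertible plant satisfies this condition. When it fails, there are two sensors for which any gain over open-loop operation with one is lost with the other. When it holds, a linear filter turns a small input dither into labels that replace ground truth. These labels give regret $\tilde O(N^{1/3}T^{2/3})$ over $T$ steps against any $N$ bounded policies with finite memory, even if the exogenous process varies arbitrarily in time. An example shows that the exponent $2/3$ cannot be improved in general.

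## I. Introduction

Learned perception maps are trained in one environment and used in others. Rain, glare, or a displaced camera changes the relation between the images and the state. The resulting errors can be biased, non-Gaussian, state-dependent, and correlated in time. Retraining is difficult, because the ground truth used for training is usually missing during operation.

Al Makdah, Katewa, and Pasqualetti [1] argued that this situation imposes a trade-off between accuracy and robustness. They proved that, among linear filters with constant gain, the least sensitivity to the noise covariance grows strictly as the nominal error approaches its minimum. Their simulations suggest that the trade-off persists with non-Gaussian errors and in closed loop. This leaves open whether perception-based control itself is limited, or only controllers that do not adapt.

In this paper we answer this question for known stable linear plants with Gaussian process noise. We allow all causal controllers, and ask whether one of them can be optimal for all stationary sensors at once. The answer is decided by an algebraic property of the plant. Informally, the actuators must be able to imitate, as seen by the sensor, the part of the process noise that matters for control.

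**Related work.** Trade-offs between nominal and worst-case linear quadratic performance are quantified in [2], and minimax controllers for sets of noise distributions are characterized in [3]. These works optimize against a worst case, whereas we seek optimality for each sensor. Adaptive Kalman filtering [4] has the same goal for linear sensors with unknown noise covariances.

The guarantees for perception-based control in [5], [6] use labeled training data. The closest work to ours is by Mhammedi et al. [7], who learn a regulator from nonlinear observations by predicting Gaussian inputs from images. They allow unknown controllable dynamics. They assume, however, a fixed memoryless sensor from which the state can be decoded exactly, and they show that with observation noise learning the decoder can require exponentially many samples. We assume known dynamics, allow any noise and any variation in time, and never invert the sensor. Other approaches use observed costs [8] or additional measurements of the state [9]. Universal reinforcement learning [10] and batched bandit selection of policies [11], [12] also use observed costs. We borrow the batching scheme of the latter works.

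Our labels rest on a Gaussian decorrelation principle. It appears in Bussgang's theorem [13], in [7], and in the training of denoisers by adding noise to noisy images [14], [15]. Private input noise is also used to detect sensor attacks [16]. Parity residuals come from fault detection [17].

**Paper contributions.** For the plants above, this paper makes three contributions. First, we give a necessary and sufficient condition for one controller to be asymptotically optimal, among all causal controllers, for every stationary sensor (Theorem IV.1). To our knowledge, this is the first such characterization. Second, under this condition we construct causal labels whose error, apart from a decaying transient, is independent of all that the sensor has seen (Theorem III.2). They allow us to match the best of $N$ perception maps along the closed-loop trajectory, with excess error $\tilde O(\sqrt{T\log N})$ (Theorem III.4). Third, under the same condition we obtain regret $\tilde O(N^{1/3}T^{2/3})$ against bounded policies with finite memory, each evaluated on its own trajectory (Theorem IV.2). We prove a lower bound of order $T^{2/3}$ for a specific plant (Theorem IV.5). The finite-time upper bounds do not require stationarity.

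**Paper's organization.** Section II gives the model and the condition. Section III treats estimation without ground truth. Section IV proves the characterization and the regret bounds. Section V discusses limitations and open problems.

**Notation.** The Euclidean norm is $|\cdot|$. For finite sequences, $\langle f,g\rangle=\sum_t f(t)^\top g(t)$ and $\|f\|^2=\langle f,f\rangle$. All maps are Borel measurable. The constants $\kappa>0$ and $\bar\rho\in(0,1)$ may change from line to line and, unless stated otherwise, depend only on the plant and the cost. The symbol $\tilde O$ hides logarithmic factors.

## II. Problem setup and preliminary notions

Consider the system
$$
x(t+1)=Ax(t)+Bu(t)+w(t),\qquad z(t)=Cx(t),\qquad y(t)=h(z(t),v(t)), \tag{1}
$$
with $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^{n_u}$, and $y(t)\in\mathbb R^{n_y}$. Throughout, $A$ has spectral radius less than one and $C$ has full row rank. The noise $w(t)\sim\mathcal N(0,Q)$ is i.i.d. with $Q>0$. The initial state $x(0)\sim\mathcal N(0,\Sigma)$, where $\Sigma=A\Sigma A^\top+Q$, is independent of $w$.

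A *sensor* $s$ consists of a map $h$ and a random process $v$ independent of $(x(0),w)$. It is *stationary* if $v$ is strictly stationary. The additive model $y=Cx+v$ of [1] is a special case. So is $y(t)=h_t(z(t))$ for any sequence of maps $h_t$, by taking $v(t)=t$. The dimension $n_y\ge1$ plays no role, since all Euclidean spaces of positive dimension are Borel isomorphic.

A *controller* $\mu$ computes $u(t)$ from $y(0),\dots,y(t)$ and an independent random seed. For $W_x>0$ and $W_u>0$, define
$$
J_T(\mu,s)=\mathbb E\sum_{t=0}^{T-1}\big[x(t)^\top W_xx(t)+u(t)^\top W_uu(t)\big],
$$
$$
J(\mu,s)=\limsup_{T\to\infty}\frac{J_T(\mu,s)}{T},\qquad J^*(s)=\inf_\mu J(\mu,s).
$$
Thus $J^*(s)$ is the best cost available to a designer who knows the sensor. A controller is *universal* if $J(\mu,s)=J^*(s)$ for every stationary sensor $s$. It may depend on $A,B,C,Q,W_x,W_u$. The average cost of the zero input is $J_0=\mathrm{Tr}(W_x\Sigma)$.

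Let $X$ be the stabilizing solution of the Riccati equation of the linear quadratic regulator, and let $L=(W_u+B^\top XB)^{-1}B^\top XA$ be its gain. We choose input coordinates in which $W_u+B^\top XB=I$. For square-integrable inputs, completion of squares gives
$$
J_T=T\,\mathrm{Tr}(XQ)+\sum_{t=0}^{T-1}\mathbb E|u(t)+Lx(t)|^2+\mathbb E\big[x(0)^\top Xx(0)-x(T)^\top Xx(T)\big]. \tag{2}
$$
We write $x=x^w+x^u$, where $x^w$ is the stationary trajectory with zero input and $x^u$ is the response to $u$ from the zero state. The controller knows $x^u$.

Let $G(q)=C(I-qA)^{-1}B$. A *parity vector* is a polynomial row vector $p(q)=\sum_{j=0}^d p_jq^j$ with $pG=0$. Its *residual*
$$
r(t)=\sum_{j=0}^d p_jz(t-j)=\sum_{j=0}^d p_jCx^w(t-j),\qquad t\ge d,
$$
is unaffected by the input. We call the plant **self-calibrating** if
$$
b(p)\triangleq\mathbb E[Lx^w(t)\,r(t)]=L\sum_{j=0}^dA^j\Sigma C^\top p_j^\top=0\quad\text{for every parity vector }p. \tag{3}
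$$

If the plant is right invertible, that is, if $G$ has full row rank as a rational matrix, then the only parity vector is zero and (3) holds. In general, (3) is a finite test. By the Cayley–Hamilton theorem, it suffices to check $b(q^ip)=0$ for $i<n$ and for $p$ in a basis of the polynomial module of parity vectors.

**Remark 1 (Comparison with other notions of robustness).** A universal controller is optimal for the nominal sensor. It also minimizes $\sup_{s\in\mathcal S}J(\mu,s)$ for every set $\mathcal S$ of stationary sensors. It need not minimize the derivative of the cost with respect to the noise covariance, which is the metric of [1]. However, a controller with a smaller derivative cannot have a smaller average cost at any covariance. Our model excludes adversaries that choose $v$ by observing the plant, as in [2]. □

## III. Accuracy and robustness of estimation without ground truth

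We apply inputs $u=a+\eta$, where $a$ is a *command* and $\eta(t)\sim\mathcal N(0,\sigma^2I)$ is an independent white *dither*, with $0<\sigma\le1$.

To see why dither helps, suppose that a sensor sees only the scalar $w+\eta$, where $w$ has variance $Q$. The error $Q\sigma^{-2}\eta-w$ is uncorrelated with $w+\eta$, and hence independent of every function of it. The known quantity $Q\sigma^{-2}\eta$ can therefore serve as a label for $w$. The next lemma gives the filter that extends this idea to dynamical systems.

**Lemma III.1 (Existence of a label filter).** If the plant is self-calibrating, there are matrices $\Phi_j$ with $\|\Phi_j\|\le\kappa\bar\rho^{\,j}$ such that
$$
\sum_{j\ge0}CA^jB\,\Phi_{i+j}=C\Sigma(A^\top)^iL^\top\qquad\text{for all }i\ge0. \tag{4}
$$

*Proof.* Let $\mathcal E$ be the space of exponentially decaying real sequences, and let $q$ act on it by $(q\phi)_i=\phi_{i+1}$. Rational functions without poles in the closed unit disk act on $\mathcal E$ through their Taylor series, and products act as compositions. Each column of (4) then reads $G\phi=\gamma$, where $\gamma$ has entries in $\mathcal E$. For a parity vector $p$, the number $(p\gamma)_i$ is an entry of $b(q^ip)$. Thus $p\gamma=0$ by (3).

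Every nonzero real polynomial maps $\mathcal E$ onto $\mathcal E$. To prove this, we factor it over $\mathbb C$ and take real parts at the end, so it suffices to solve $(q-\lambda)\phi=g$. If $|\lambda|<1$, take $\phi_0=0$ and $\phi_{i+1}=\lambda\phi_i+g_i$. If $|\lambda|\ge1$, take $\phi_i=-\sum_{j\ge0}\lambda^{-j-1}g_{i+j}$. Both solutions decay exponentially.

Let $D=V_1\det(I-qA)\,G\,V_2$ be a Smith form, with $V_1,V_2$ unimodular polynomial matrices. The rows of $V_1$ that correspond to zero rows of $D$ are parity vectors, so the corresponding entries of $V_1\gamma$ vanish. By surjectivity, $D\psi=V_1\gamma$ has a solution with entries in $\mathcal E$. Then $\phi=\det(I-qA)V_2\psi$ solves $G\phi=\gamma$. ∎

Our controllers work in blocks of at most $\tau$ steps. Counting time from the start of a block, define
$$
\xi(t)=\sum_{j=0}^{t-1}A^j(B\eta+w)(t-1-j),\qquad
\ell(t)=\sum_{j=0}^{t-1}\big(LA^jB+\sigma^{-2}\Phi_j^\top\big)\eta(t-1-j). \tag{5}
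$$
Here $\xi$ is the unknown response to the noise and dither of the block. The *label* $\ell$ is computed from the dither alone. We call a sequence $f$ *adapted* if each $f(t)$ is a function of $C\xi(0),\dots,C\xi(t)$.

**Theorem III.2 (Labels from dither).** If the plant is self-calibrating, then
$$
\ell(t)=L\xi(t)+\beta(t)+e(t),
$$
where all terms are centered and jointly Gaussian, $\mathbb E|\beta(t)|^2\le\kappa\bar\rho^{\,2t}$, and $e(t)$ is independent of $C\xi(0),\dots,C\xi(t)$. Moreover, every bounded adapted sequence $f$ satisfies
$$
\mathbb E\langle f,e\rangle=0,\qquad
\mathbb E\langle f,e\rangle^2\le\frac{\kappa}{\sigma^2}\mathbb E\|f\|^2,\qquad
\mathbb E\exp\Big(\langle f,e\rangle-\frac{\kappa\|f\|^2}{2\sigma^2}\Big)\le1. \tag{6}
$$
The constants do not depend on $\sigma$ or $\tau$.

*Proof.* *Decomposition:* Let $\tilde e=\ell-L\xi$, so that
$$
\tilde e(t)=\sum_{j=0}^{t-1}\big[\sigma^{-2}\Phi_j^\top\eta(t-1-j)-LA^jw(t-1-j)\big].
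$$
For $1\le t'\le t$ and $i=t-t'$,
$$
\mathbb E[C\xi(t')\tilde e(t)^\top]=\sum_{j=0}^{t'-1}CA^j\big[B\Phi_{i+j}-Q(A^\top)^{i+j}L^\top\big].
$$
The sum over all $j\ge0$ vanishes by (4), because $\Sigma=\sum_jA^jQ(A^\top)^j$. The finite sum is therefore minus the tail, and its norm is at most $\kappa\bar\rho^{\,t+t'}$.

The covariance of $(\xi(1),\dots,\xi(t))$ is at least $\lambda_{\min}(Q)(1+\|A\|)^{-2}I$. Since $C$ has full row rank, the covariance of $(C\xi(1),\dots,C\xi(t))$ is at least $\kappa^{-1}I$. Hence
$$
\beta(t)=\mathbb E[\tilde e(t)\mid C\xi(1),\dots,C\xi(t)]
$$
satisfies the stated bound, and $e=\tilde e-\beta$ has the stated independence.

*Moment bounds:* The sequence $\tilde e$ is obtained from standard white noise by a filter whose impulse response has $\ell_1$ norm at most $\kappa/\sigma$. Also, $\mathbb E\|\beta\|^2\le\kappa$. Thus the stacked vector $e$ has covariance at most $\kappa\sigma^{-2}I$.

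Let $\nu(1),\dots,\nu(\tau-1)$ be the standardized innovations of $C\xi$. Complete them with an independent standard Gaussian vector $\nu(\tau)$ so that $e=H\nu$ for some matrix $H$. By the independence just proved, $e(t)=\sum_{t'>t}H_{tt'}\nu(t')$. Therefore
$$
\langle f,e\rangle=\sum_{t'}g(t')^\top\nu(t'),\qquad g(t')=\sum_{t<t'}H_{tt'}^\top f(t).
$$
Each $g(t')$ is determined by the earlier innovations. The sum is thus a martingale with conditionally Gaussian increments. Its total conditional variance is $\|g\|^2=f^\top HH^\top f\le\kappa\sigma^{-2}\|f\|^2$. Successive conditioning gives (6). ∎

**Corollary III.3 (Bounds for one block).** In Theorem III.2, let $\sigma^2=1/\tau$, and let $f$ be adapted with $|f(t)|\le1$. Then
$$
|\mathbb E\langle f,\ell-L\xi\rangle|\le\kappa,\qquad
\mathbb E\langle f,\ell\rangle^2\le\kappa\tau(1+\mathbb E\|f\|^2),\qquad
\mathbb E\,e^{c|\langle f,\ell\rangle|/\tau}\le\kappa_c \tag{7}
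$$
for every $c>0$, where $\kappa_c$ depends also on $c$.

*Proof.* The first bound follows from (6) and $\sum_t\mathbb E|\beta(t)|\le\kappa$.

Let $Y=\|L\xi+\beta\|$. This is the norm of a centered Gaussian vector of dimension at most $n_u\tau$ and covariance at most $\kappa I$. Hence $\mathbb EY^2\le\kappa\tau$, $\mathrm{Var}(Y^2)\le\kappa\tau$, and $\mathbb Ee^{cY/\sqrt\tau}\le\kappa_c$. Using $\|f\|^2\le\tau$ and the inequality $x\le\tau+x^2/(4\tau)$, we get
$$
\langle f,L\xi+\beta\rangle^2\le\|f\|^2Y^2\le\|f\|^2(\mathbb EY^2+\tau)+\tfrac14(Y^2-\mathbb EY^2)^2.
$$
Together with (6), this gives the second bound. For the third, $|\langle f,L\xi+\beta\rangle|\le\sqrt\tau\,Y$, and (6) gives $\mathbb Ee^{\pm c\langle f,e\rangle/\tau}\le e^{\kappa c^2/2}$. The Cauchy–Schwarz inequality completes the proof. ∎

These bounds apply in closed loop, provided that the dither of a block is used to compute commands only after the block ends. Indeed, condition on the *past*, which consists of the entire process $v$, the history before the block, and any random choice made at its start. Within the block, $x(t)-\xi(t)$ is determined by the past and the earlier commands. By induction, the measurements and commands are adapted, whatever the map $h$.

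Let $x^a$ be the response to all commands since the start of operation, and let $\chi=x-x^a$. The process $\chi$ does not depend on the commands, and $\chi(t)$ is centered Gaussian with covariance at most $\kappa I$. Within a block, $\chi(t)=A^t\chi(0)+\xi(t)$. After averaging over the past, the first bound in (7) therefore gives
$$
|\mathbb E\langle f,\ell-L\chi\rangle|\le\kappa. \tag{8}
$$

We first use the labels to choose among *perception maps*. A perception map is any rule that computes an estimate $f(t)$ of $Lx(t)$ from $y(0),\dots,y(t)$ and $a(0),\dots,a(t-1)$.

**Theorem III.4 (Online selection of perception maps).** Let the plant be self-calibrating, let $f^1,\dots,f^N$ be perception maps with $N\ge2$, and let $T\ge\max\{3,\log N\}$. There is a controller such that, for every sensor,
$$
\sum_{t<T}\mathbb E|u(t)+Lx(t)|^2\le\min_i\sum_{t<T}\mathbb E|f^i(t)-Lx(t)|^2+\kappa\sqrt{T\log N}\,\log^3T,
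$$
where both sides are evaluated along the trajectory of this controller.

*Proof.* *Controller:* Let $\tau=\lceil\sqrt{T/\log N}\rceil$, $\sigma^2=1/\tau$, and $U=\log T$. Let $\lambda=1/(\kappa_1U^3\tau)$, where $\kappa_1\ge3$ is a large constant. Let $g^i(t)$ be the projection of $f^i(t)-Lx^a(t)$ onto the ball of radius $U$. In each block, use weights $\omega_i$ and the command
$$
a=-Lx^a-\bar g,\qquad \bar g=\sum_i\omega_ig^i.
$$
At the end of the block, set $\delta_i=g^i-\bar g$ and compute
$$
\hat D_i=\|\delta_i\|^2+2\langle\delta_i,\bar g-\ell\rangle.
$$
We use exponential weights [20]: the $\omega_i$ sum to one and are proportional to $\exp(-\lambda\sum\hat D_i)$, with the sum taken over earlier blocks.

*Reduction to the labels:* We have $\mathbb E|u+Lx|^2=\mathbb E|\bar g-L\chi|^2+n_u\sigma^2$. If $|L\chi(t)|\le U$, projection does not increase the error of $f^i(t)$. Otherwise $|g^i(t)-L\chi(t)|\le2|L\chi(t)|$. By Gaussian tails, the total expected squared error of $g^i$ exceeds that of $f^i$ by at most $\kappa$. It remains to bound the sum over blocks of $-\mathbb ED_i$, where
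$$
D_i=\|g^i-L\chi\|^2-\|\bar g-L\chi\|^2=\|\delta_i\|^2+2\langle\delta_i,\bar g-L\chi\rangle.
$$
By (8), applied to $\delta_i/(2U)$, we have $|\mathbb E(\hat D_i-D_i)|\le\kappa U$.

*Analysis of the weights:* Conditionally on the past, (7) gives
$$
\mathbb E\hat D_i^2\le\kappa U^2\tau(1+\mathbb E\|\delta_i\|^2),\qquad \mathbb Ee^{Z_i}\le\kappa,\qquad Z_i=\frac{|\hat D_i|}{U^2\tau}.
$$
If $|\lambda\hat D_i|\le1$, then $e^{-\lambda\hat D_i}\le1-\lambda\hat D_i+\lambda^2\hat D_i^2$, and this quadratic is always positive. Otherwise $Z_i>3U$, and $e^{-\lambda\hat D_i}\le e^{Z_i/3}\le T^{-2}e^{Z_i}$. Further, $\sum_i\omega_i\hat D_i=\sum_i\omega_i\|\delta_i\|^2$. Choosing $\kappa_1$ so that $\kappa\lambda U^2\tau\le1$, we obtain, conditionally on the past,
$$
\mathbb E\sum_i\omega_ie^{-\lambda\hat D_i}\le1+\lambda+\kappa T^{-2}.
$$
The product of the sums $\sum_i\omega_ie^{-\lambda\hat D_i}$ over all blocks equals $N^{-1}\sum_i\exp(-\lambda\sum\hat D_i)$. Taking logarithms and using Jensen's inequality gives, for every $i$,
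$$
-\sum_{\text{blocks}}\mathbb E\hat D_i\le\frac{\log N+\kappa}{\lambda}+\lceil T/\tau\rceil.
$$
The total excess is therefore at most $\kappa(U^3\tau\log N+UT/\tau)$, which proves the theorem. ∎

The following example applies this result to the setting of [1].

**Example 1 (Kalman filter versus robust filters).** Let $y=Cx+v$, where $v$ has bounded second moments. Take gains $K_1,\dots,K_N$ with $(I-K_iC)A$ stable, for instance the nominal Kalman gain and several robust gains from [1]. Let $f^i=L\hat x^i$, where $\hat x^i(0)=0$ and
$$
\hat x^i(t+1)=(I-K_iC)\big(A\hat x^i(t)+Ba(t)\big)+K_iy(t+1).
$$
The error of this filter does not depend on the commands, and the dither adds $O(\sigma^2)$ to its mean square. By (2) and Theorem III.4, one controller matches the best of the $N$ controllers $u=-L\hat x^i$, up to a total cost $\tilde O(\sqrt{T\log N})$. The constant now depends also on the gains and the moment bound. The designer thus need not choose a point on the trade-off curve in advance. □

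## IV. Accuracy versus robustness in perception-based control

Theorem III.4 does not yet give optimality. With a nonlinear sensor, the input also determines what can be seen, and a better controller may follow a different trajectory. Our main result accounts for this effect.

**Theorem IV.1 (Exact criterion for the absence of a trade-off).** Under the assumptions of Section II, a universal controller exists if and only if the plant is self-calibrating.

Moreover, suppose that $b(p)\ne0$ for a parity vector $p$ with residual $r$, and let $\Delta=|b(p)|^2/\mathrm{Var}(r(t))$. Then there are stationary sensors $s_+$ and $s_-$ such that
$$
J^*(s_\pm)\le J_0-\Delta/3,\qquad J(\mu,s_+)+J(\mu,s_-)\ge2J_0\quad\text{for every controller }\mu. \tag{9}
$$

In the second case, a controller that is optimal with $s_+$ is worse than no control with $s_-$. We will obtain the first case from a finite-time result. A *$(U,k)$-policy* is a controller of the form
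$$
u(t)=\pi_t(y(t-k+1),\dots,y(t)),\qquad|\pi_t|\le U,
$$
where measurements at negative times are omitted. The maps $\pi_t$ may be discontinuous and may vary with time.

**Theorem IV.2 (Regret under arbitrary changes of the sensor).** Let the plant be self-calibrating, let $\pi^1,\dots,\pi^N$ be $(U,k)$-policies with $N\ge2$, and let $T\ge3$. There is a controller $\mu$ such that, for every sensor $s$,
$$
J_T(\mu,s)-\min_iJ_T(\pi^i,s)\le\kappa\,(N\log N)^{1/3}(T\log T)^{2/3}.
$$
The constant $\kappa$ depends only on the plant, the cost, $U$, and $k$.

Before proving this theorem, we show that each policy forgets its initial condition and is barely affected by dither. In the next lemma and in the proof of Theorem IV.2, constants may depend on $U$ and $k$.

**Lemma IV.3 (Forgetting, uniformly over sensors).** Fix a $(U,k)$-policy, a map $h$, and a realization of $v$. Let $\bar c_t=\mathbb E|u(t)+Lx(t)|^2$ when the policy runs from time zero without dither. Suppose instead that, after an arbitrary history, the policy generates the commands from time $t_0$ on, with dither of variance $\sigma^2\le1$. Then, conditionally on that history, for $t\ge t_0$,
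$$
\big|\mathbb E|a(t)+Lx(t)|^2-\bar c_t\big|\le\kappa(\bar\rho^{\,t-t_0}+\sigma^2)(1+|x(t_0)|^2).
$$

*Proof.* We use the following form of Harris' theorem [18, Theorem 1.3]. Suppose that a Markov kernel $P$ satisfies $PW\le\gamma W+c$, where $W\ge0$ and $\gamma\in(0,1)$. Suppose also that $P(\mathbf x,\cdot)\ge\alpha\nu$ on $\{W\le R\}$, where $\alpha>0$, $\nu$ is a probability measure, and $R>2c/(1-\gamma)$. Then $P$ contracts the distance $\int(1+\epsilon W)\,d|\nu_1-\nu_2|$ between probability measures by a factor less than one. This factor and $\epsilon>0$ depend only on $\gamma,c,\alpha,R$.

The vector $\mathbf x(t)=(x(t),\dots,x(t-k+1))$, padded with zeros at negative times, is a Markov chain with kernels $P^\sigma_t$. Let $x$ denote its first component, and let $W(\mathbf x)=x^\top Mx$, where $M=A^\top MA+I$. Since the commands are bounded, all one-step and $k$-step kernels satisfy the drift condition with common constants.

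A $k$-step transition density is a product of $k$ Gaussian densities with covariance between $Q$ and $Q+BB^\top$. Their means are uniformly bounded when the initial point is in $\{W\le R\}$ and the final point is in the unit ball. Hence the minorization also holds with common constants.

Let $V(\mathbf x)=1+|x|^2$ and $\|\nu\|_V=\int V\,d|\nu|$. It follows that any $j$ consecutive kernels multiply the $V$-distance between probability measures by at most $\kappa\bar\rho^{\,j}$.

The kernels $P_t^\sigma$ and $P_t^0$ draw the new state from Gaussian laws with the same mean and with covariances $Q+\sigma^2BB^\top$ and $Q$. Differentiating the density with respect to $\sigma^2$ gives
$$
\|P_t^\sigma(\mathbf x,\cdot)-P_t^0(\mathbf x,\cdot)\|_V\le\kappa\sigma^2V(\mathbf x).
$$
Replace the dithered kernels by undithered ones, one at a time. By the drift and contraction bounds, this changes the law at time $t$ by at most $\kappa\sigma^2V(\mathbf x(t_0))\sum_j\bar\rho^{\,j}$. Changing the law at $t_0$ to that of the undithered run adds at most $\kappa\bar\rho^{\,t-t_0}V(\mathbf x(t_0))$. The claim follows since $|a+Lx|^2\le\kappa V$. ∎

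*Proof of Theorem IV.2.* We may assume $T\ge N\log N\log^2T$, since otherwise the zero input satisfies the bound. Let
$$
\tau=\Big\lceil\big(T/(N\log N\log^2T)\big)^{1/3}\Big\rceil,\qquad\sigma^2=1/\tau,\qquad n_b=\lceil T/\tau\rceil.
$$
At the start of each block, the controller draws an index $I$ and lets $\pi^I$ generate the commands. At the end of the block it computes
$$
\hat D_I=\|\tilde a\|^2+2\langle\tilde a,\ell\rangle,\qquad\tilde a=a+Lx^a.
$$
It clips this value to $[-\tau\log T,\tau\log T]$, maps that interval affinely to $[0,1]$, and passes the result as a loss to the Exp3 algorithm, which draws the indices. For losses in $[0,1]$ that may depend on earlier draws, the expected total loss of Exp3 exceeds that of any fixed index by at most $\sqrt{2n_bN\log N}$ [19, Theorem 3.1].

Fix $v$. For each block and each $i$, let $\hat D_i$ and $c_i=\|a+Lx\|^2$ be the values that would result from choosing $i$ in that block, with the same history, noise, and dither. The sequence $\tilde a$ is bounded and, given the past, adapted. Since $a+Lx=\tilde a+L\chi$,
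$$
\hat D_i=c_i-\|L\chi\|^2+2\langle\tilde a,\ell-L\chi\rangle.
$$
The term $\|L\chi\|^2$ does not depend on $i$. By (8), the last term has expectation at most $\kappa$ in absolute value, both for a fixed index and for $I$. By (7), clipping changes the expectation by at most $\tau\,\mathbb E\exp(|\hat D_i|/\tau-\log T)\le\kappa$. Hence, for every $i$,
$$
\sum_{\text{blocks}}\mathbb E(c_I-c_i)\le2\tau\log T\sqrt{2n_bN\log N}+\kappa n_b.
$$
The state has bounded second moments. By Lemma IV.3, $\mathbb Ec_i$ differs from the sum of $\bar c_t$ for policy $\pi^i$ over the block by at most $\kappa(1+\sigma^2\tau)=2\kappa$. In (2), the dither adds $n_u\sigma^2T$ and the boundary terms are bounded. Averaging over $v$, the regret is at most
$$
\kappa\big(\log T\sqrt{\tau TN\log N}+T/\tau\big),
$$
and the choice of $\tau$ gives the result. ∎

To pass from finitely many policies to all controllers, we need one list of policies that suffices for every stationary sensor.

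**Lemma IV.4 (A sufficient countable family).** There is a sequence $\pi^1,\pi^2,\dots$ of periodic policies, each bounded and with finite memory, such that $\inf_iJ(\pi^i,s)=J^*(s)$ for every stationary sensor $s$. For such sensors, $J_T(\pi^i,s)=TJ(\pi^i,s)$ whenever $T$ is a multiple of the period of $\pi^i$.

*Proof.* The known vector $x^u(t)$ lies in the reachable subspace. It can therefore be brought to zero in $n$ steps by inputs linear in $x^u(t)$. We call this operation a *reset*. Its expected cost is at most $\kappa(1+\mathbb E|x^u(t)|^2)$.

Given $H\ge1$ and maps $g_t(y(0),\dots,y(t))$ for $t<H$, consider the policy that applies these maps, resets, discards its measurements, and repeats. Each period starts with $x=x^w\sim\mathcal N(0,\Sigma)$, independent of $v$ and of future noise. Since $v$ is stationary, all periods have the same expected cost. Our family consists of these policies, for all $H$, when each $g_t$ is a finite combination, with rational coefficients, of indicators of boxes with rational corners.

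Fix $s$ and a controller $\mu$ with $J(\mu,s)<\infty$. Since $W_u>0$ and $A$ is stable, the time averages of $\mathbb E|x^u(t)|^2$ are bounded. Thus $\mathbb E|x^u(H)|^2$ is bounded along some sequence $H\to\infty$. For any $\epsilon>0$, running $\mu$ for a suitable $H$ and then resetting costs at most $(H+n)(J(\mu,s)+\epsilon)$. Some value of the seed does at least as well, which gives deterministic maps $g_t$.

Next, set these maps to zero from the first time that their norm exceeds $U$. As $U\to\infty$, the cost of a period converges to its original value by dominated convergence. We may therefore take the $g_t$ bounded.

For bounded maps, the expected cost of a period is $\mathbb E_0[\Lambda_gc_g]$. Here $\mathbb E_0$ refers to the system with zero input, and
$$
\Lambda_g=\exp\sum_{t<H}\Big[(Bg_t)^\top Q^{-1}w(t)-\tfrac12(Bg_t)^\top Q^{-1}Bg_t\Big]
$$
is the likelihood ratio. The factor $c_g$ is the cost of the first $H$ steps plus the conditional expected cost of the reset. It is a quadratic polynomial in $x(0),\dots,x(H)$ and $g_0,\dots,g_{H-1}$. Under the zero-input law, each $g_t$ is an almost sure limit of uniformly bounded maps of the required form. Dominated convergence completes the proof. ∎

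*Proof of Theorem IV.1.* *Sufficiency:* Take the family of Lemma IV.4, with $\pi^1=0$. For $N\ge2$, an *$N$-epoch* runs the controller of Theorem IV.2 for $\pi^1,\dots,\pi^N$ over $T_N$ steps, with a fresh seed and no earlier data, and then resets. The cost of this reset is bounded independently of $T_N$ and $s$. We can therefore choose $T_N$, a multiple of the $N$ periods, so large that the expected cost of the epoch is at most
$$
T_N\Big(\min_{i\le N}J(\pi^i,s)+\frac1N\Big)\le T_N(J_0+1) \tag{10}
$$
for every stationary sensor. As in Lemma IV.4, the bound holds whenever the epoch starts with $x^u=0$.

For $N=2,3,\dots$, run one or more $N$-epochs, until the total elapsed time exceeds $NT_{N+1}$. At time $T$ the current epoch has length $o(T)$, so by (10) it has expected cost $o(T)$. The factor in parentheses in (10) tends to $J^*(s)$ as $N\to\infty$. Hence $J(\mu,s)\le J^*(s)$, and the controller is universal.

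*Two indistinguishable sensors:* Let $p$ have degree $d$ and $b=b(p)\ne0$. Scale $p$ so that $\mathrm{Var}(r(t))=1/(4\pi^2)$, which leaves $\Delta$ unchanged. For integers $t$ and $1\le j\le d$, let $\nu_j(t)$ be independent and uniform on $\mathbb R/\mathbb Z$. Let $\nu_0(t)=-\sum_{j\ge1}\nu_j(t)$. For $\theta=\pm1$, define $s_\theta$ by
$$
y_j(t)=\theta p_jz(t)+\nu_j(t+j)\pmod1,\qquad j=0,\dots,d.
$$
These sensors are stationary, and
$$
\sum_{j=0}^dy_j(t-j)=\theta r(t)\pmod1,\qquad t\ge d. \tag{11}
$$

Fix any controller. For $j\ge1$, the measurement $y_j(t)$ contains the variable $\nu_j(t+j)$, which has entered no other measurement up to time $t$. For $t<d$, the measurement $y_0(t)$ contains $\nu_d(t)$, which has the same property. Hence all these measurements are independent, uniform, and independent of $x^w$ and the seed. By (11), the remaining measurements are fixed functions of these and of $\theta r$.

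The residual $r$ is a linear function of $x^w$ alone, and $x^w$ has a symmetric law. The joint law of $(\theta x^w,u)$ therefore does not depend on $\theta$. When we expand the cost using $x=x^w+x^u$, the cross terms cancel between the two sensors:
$$
J_T(\mu,s_+)+J_T(\mu,s_-)=2TJ_0+2\,\mathbb E\sum_{t<T}\big[x^u(t)^\top W_xx^u(t)+u(t)^\top W_uu(t)\big]\ge2TJ_0. \tag{12}
$$
If the input is not square integrable, both costs are infinite. This proves the second inequality in (9).

*Value of knowing the sensor:* If $\theta$ is known, (11) allows the input
$$
u(t)=-Lx^u(t)-\epsilon\,b\sin(2\pi r(t)),\qquad t\ge d,\qquad\epsilon=2\pi e^{-1/2}.
$$
It keeps $x^u$ bounded, since $A-BL$ is stable. Gaussian integration by parts gives
$$
\mathbb E[Lx^w\sin(2\pi r)]=2\pi b\,\mathbb E\cos(2\pi r)=\epsilon b.
$$
By (2), $J_0=\mathrm{Tr}(XQ)+\mathbb E|Lx^w|^2$, and this input has average cost
$$
\mathrm{Tr}(XQ)+\mathbb E|Lx^w-\epsilon b\sin(2\pi r)|^2\le J_0-\epsilon^2|b|^2=J_0-e^{-1}\Delta.
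$$
This proves (9), which excludes a universal controller. ∎

Condition (3) is also necessary for Theorem IV.2. If it fails, Lemma IV.4 and (12) give two fixed policies against which every controller has regret linear in $T$ for one of the two sensors. We next show that, when (3) holds, the exponent in Theorem IV.2 is the best possible in general.

**Theorem IV.5 (The exponent $2/3$ is necessary).** There are a stable right-invertible plant, positive definite weights, two bounded memoryless policies $\pi^\pm$, and $c>0$ with the following property. For all large $T$ and every controller $\mu$, some sensor $s$ with i.i.d. $v$ satisfies
$$
J_T(\mu,s)-\min_{\theta=\pm}J_T(\pi^\theta,s)\ge cT^{2/3}.
$$

*Proof.* We construct two almost equally good viewpoints, which can be compared only by moving away from both. The final step is the two-point argument used in partial monitoring [20].

*Plant:* Let $Q=I$, $W_x=\mathrm{diag}(\gamma,1)$, $W_u=\gamma I$, and
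$$
x_1(t+1)=u_1(t)+w_1(t),\qquad x_2(t+1)=x_1(t)+u_2(t)+w_2(t),\qquad z=x_1.
$$
We keep these input coordinates. Here $G=[1\;\;0]$. In round $t=0,\dots,T-3$, the controller chooses $m=u_1(t)$ and receives a measurement of $z=x_1(t+1)\sim\mathcal N(m,1)$. It then chooses $u_2(t+1)$, which we write as $-\hat z/(1+\gamma)$. The expected cost of $u_1(t)$, $x_1(t+1)$, $u_2(t+1)$, and $x_2(t+2)$ is a constant plus $(1+\gamma)^{-1}$ times
$$
\alpha m^2+\mathbb E(z-\hat z)^2,\qquad\alpha=\gamma(3+2\gamma). \tag{13}
$$
Costs outside these rounds are nonnegative, and are bounded in expectation for bounded policies.

*Sensors:* For $i=\pm1$, let $e_i(z)=\frac14e^{-(z-i)^2/2}$. Using fresh randomness at each time, the sensor returns only a flag $i$ with probability $e_i(z)+i\delta\psi(z)$. Otherwise it returns $z$ clipped to $[-R,R]$. Here $\psi$ is bounded and supported on $[-1,1]$, and $|\delta|$ is small. Let $\varphi$ be the standard normal density.

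First take $\delta=0$, and let $F(m)$ be the minimum of (13) over $\hat z$. Flag $i$ has probability $P_i(m)=e^{-(m-i)^2/4}/(4\sqrt2)$ and gives the posterior $\mathcal N((m+i)/2,1/2)$. Without clipping we would thus have
$$
F(m)=\alpha m^2+c_1\Gamma(m^2/4),\qquad\Gamma(x)=e^{-x}\cosh\sqrt x,\qquad c_1=\frac{e^{-1/4}}{4\sqrt2}.
$$
With $g(x)=\cosh\sqrt x$ we have $2g'\le g$ and $g''>0$. Hence $\Gamma''=e^{-x}(g-2g'+g'')>0$. Also, $\Gamma'(0)=-1/2$. Fix $\gamma>0$ with $8\alpha<c_1$. This function of $m$ then has exactly two global minimizers, both nonzero and with positive second derivative.

Clipping adds the even nonnegative term $\sum_\pm\big(I_2^\pm-(I_1^\pm)^2/I_0^\pm\big)$, where
$$
I_j^\pm(m)=\int_{\pm z\ge R}z^j\big(1-e_1(z)-e_{-1}(z)\big)\varphi(z-m)\,dz.
$$
On compact sets of $m$, these integrals and their first two derivatives are bounded by $I_0^\pm$ times a polynomial in $R$. The added term and its first two derivatives therefore tend to zero there as $R\to\infty$. For a large fixed $R$, the function $F$ still has exactly two global minimizers $\pm m_*$, with $m_*>0$ and positive second derivative. Since $F(m)\ge\alpha m^2$, there is $c_2>0$ with
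$$
F(m)-F(m_*)\ge c_2\,d(m)^2,\qquad d(m)=\big||m|-m_*\big|.
$$
Let $\pi^\theta$ choose $m=\theta m_*$ and use the corresponding posterior mean for $\delta=0$ as $\hat z$. These policies are bounded and memoryless.

*Perturbation:* Let $D_j(m)=\int z^j\psi(z)\varphi(z-m)\,dz$. The four functions $\varphi(z\mp m_*)$ and $z\varphi(z\mp m_*)$ are linearly independent on $[-1,1]$. We can thus choose $\psi$ with
$$
D_0(\pm m_*)=0,\qquad D_1(\pm m_*)=\pm1.
$$
If $\hat z$ is the posterior mean for $\delta=0$, then (13) equals $F(m)-\delta\Psi(m)$, where $\Psi=2D_1-mD_0$. The function $\Psi$ is Lipschitz, and $\Psi(\pm m_*)=\pm2$. The best estimate improves on this value by
$$
\sum_{i=\pm1}\frac{\delta^2\big(D_1-\frac{m+i}2D_0\big)^2}{P_i+i\delta D_0}\le\kappa\delta^2.
$$
The bound is uniform in $m$, because $|D_0|,|D_1|\le\kappa P_i$ and $(1+m^2)P_i$ is bounded.

Set $\delta=\theta\epsilon$ with $\epsilon=T^{-1/3}$, and let $\mathrm{sgn}\,0=1$. In a round with choice $m$, the value (13) of any controller exceeds that of $\pi^\theta$ by at least
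$$
c_2d(m)^2+\epsilon(2-\theta\Psi(m))-\kappa\epsilon^2\ \ge\ \tfrac{c_2}2d(m)^2+4\epsilon\,\mathbf 1\{\mathrm{sgn}\,m\ne\theta\}-\kappa'\epsilon^2. \tag{14}
$$

*Information:* Given $m$, the two measurement laws differ only in the flag probabilities $P_i\pm i\epsilon D_0$. Their Kullback–Leibler divergence is at most $\kappa\epsilon^2\sum_iD_0^2/P_i\le\kappa\epsilon^2d(m)^2$. Let $S=\mathbb E_+\sum_td(u_1(t))^2$, with the sum taken over the rounds. By the chain rule, the divergence between the two laws of the seed and $y(0),\dots,y(T-2)$ is at most $\kappa\epsilon^2(1+S)$.

If this bound exceeds $1/2$, then $S$ is at least a constant times $\epsilon^{-2}=T^{2/3}$ for large $T$. Since $\epsilon^2T=T^{1/3}$, (14) gives the claim for $\theta=+1$. Otherwise, by Pinsker's inequality, the two probabilities of choosing the wrong sign sum to at least $1/2$ in every round. By (14), the two regrets then sum to at least $2\epsilon(T-2)/(1+\gamma)-\kappa T^{1/3}$, which again gives the claim. ∎

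Our last example shows both sides of Theorem IV.1 on one plant.

**Example 2 (A tethered vehicle).** Let $Q=I$, and let the position and velocity of a vehicle obey
$$
A=\begin{bmatrix}1&T_s\\-k_1T_s&1-k_2T_s\end{bmatrix},\qquad B=\begin{bmatrix}0\\T_s\end{bmatrix},
$$
where $T_s,k_1,k_2>0$ make $A$ stable and invertible. If each image depends on the state only through the position, then $C=[1\;\;0]$ and $G(q)=qT_s^2/\det(I-qA)\ne0$. A universal controller exists.

If the sensor may also depend on the velocity, then $C=I$. Now
$$
r(t)=x_1(t)-x_1(t-1)-T_sx_2(t-1)=w_1(t-1)
$$
is a parity residual. Condition (3), applied to $r(t)$ and $r(t-1)$, requires $L$ to vanish on $[1\;\;0]^\top$ and $A[1\;\;0]^\top$. These vectors are independent, and $L\ne0$ because $A$ is invertible and $X>0$. Hence no controller is universal for this larger class of sensors. □

## V. Conclusion and future work

For known stable linear plants with Gaussian process noise and quadratic cost, we have characterized when optimality for one stationary sensor is compatible with optimality for all others. The only obstruction is a parity residual that is correlated with the optimal state-feedback input. Without such a residual, dither replaces ground truth, and finite-time guarantees hold even when the sensor changes arbitrarily. With one, a trade-off constrains every causal controller.

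Several questions remain. Our universal controller is not computationally efficient, and we do not claim a convergence rate to $J^*(s)$ that is uniform over sensors. The constant in Theorem IV.2 can grow quickly with $U$ and $k$, and Theorem IV.5 does not settle the dependence on $N$. Finally, our results do not cover unknown dynamics, non-Gaussian process noise, or plants that are not stable, including the untethered vehicle simulated in [1].
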